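\documentclass[10pt, conference]{IEEEtran}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\Prob}[1]{\mathbf{Pr}\left\{ #1 \right\}}
\newcommand{\pr}[1]{\tilde{\pi}^{(#1)}}
\newcommand{\up}{\overline{F}}
\newcommand{\lo}{\underline{F}}

\begin{document}
\title{A Maximum Principle Proof of the Product Formula for the Backlog
  of a Resource Reservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider a periodic task with bounded, integer, independent and
  identically distributed computation times. It is served by a
  reservation whose supply per period lies strictly between the best
  and the worst case demand. Palopoli, Fontanelli, Abeni and Villalba
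  Fr\'{i}as showed that the backlog model of this task has a steady
  state exactly when the supply exceeds the mean demand. The
  probability of an empty backlog is then $\prod(1-\beta)$, where
  $\beta$ ranges over the stable eigenvalues of a companion matrix. We
  give a short and complete proof of their theorem. One elementary
  maximum principle settles the overloaded and critical cases, proves
  convergence and bounds the number of stable eigenvalues. The product
  is then one entry of a Cayley--Hamilton identity. No transform,
  contour argument or limit theorem of probability is used, and the
  eigenvalues are not required to be distinct.
\end{abstract}

\section{Introduction}
A soft real--time task may miss some of its deadlines, provided that
this does not happen too often. Its designer therefore needs the long
run probability that a job finishes on time. Resource
reservations~\cite{AB98} make the question tractable: each task
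receives a guaranteed share of the processor and can be analysed
alone.

For a periodic task with bounded, independent and identically
distributed (i.i.d.) integer computation times, Palopoli et
al.~\cite{PFAV} model the backlog as a Markov chain. Their central
result~\cite[Theorem~2]{PFAV} decides when this chain has a steady
state, and writes the probability of an empty backlog as a product over
the stable eigenvalues of a matrix $W$. Their numeric algorithm and
their closed form bound both rest on it. The proof goes through
spectral projectors, Rouch\'e's theorem, the elimination of a linear
system and a recurrence criterion for Quasi--Birth--Death Processes
(QBDP). Queueing theory offers shorter derivations. The ones we know
combine a probabilistic limit theorem with a separate tool that locates
the roots of a polynomial.

In this paper, we obtain the whole theorem from one observation: an
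average cannot reach the maximum of its terms if a smaller term has
positive weight. What makes this sufficient is the choice of the
unknown. We work with the \emph{tail} of the backlog distribution,
extended to negative arguments. It obeys the recursion described by
$W$, and its boundary values are known, because they are all equal to
one. There is thus no linear system to solve. Apart from elementary
calculus, we use only the description of the stable subspace of a
matrix. The argument holds for every initial distribution, and it also
covers repeated eigenvalues and reducible chains.

Section~\ref{sec:relwork} reviews the existing proofs and the ideas we
borrow. Section~\ref{sec:problem} states the problem, and
Section~\ref{sec:model} turns it into a linear recursion. The theorem,
its proof and the closed form bound are in
Section~\ref{sec:analytical}. Section~\ref{sec:examples} contains two
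examples and a comparison with the other proofs, and
Section~\ref{sec:conclusions} concludes.

\section{Related Work}
\label{sec:relwork}
The backlog of a reservation follows the recursion that
Lindley~\cite{Lindley} introduced for waiting times, and solutions of
this recursion in terms of roots are classical. The transform method
goes back to Crommelin~\cite{Crommelin}; see Konheim~\cite{Konheim} for
the discrete G/G/1 queue. Janssen and van
Leeuwaarden~\cite[Section~2.1]{JvL} give a very concise version for the
time dependent distribution, in which Rouch\'e's theorem supplies the
zeros that determine an unknown numerator. A second route is the
Wiener--Hopf factorisation by ladder
heights~\cite[Chapter~XII]{Feller2}, used numerically by Grassmann and
Jain~\cite{GJ}.

The same problem appears in ruin theory. Katriel~\cite{Katriel} uses
generating functions and the argument principle to find the ruin
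probability for general integer payoffs with bounded losses. He allows
multiple roots, and his formula at the smallest admissible wealth
reduces to the product studied here. Grigutis~\cite{Grigutis} obtains
related formulae from a Vandermonde type system, and Gilliland et
al.~\cite{GLX} study absorption probabilities by complex valued
martingales. Accordingly, we claim novelty neither for the formula nor
for its validity at multiple roots. Our contribution is the proof.

The closest antecedent of our method is Feller's treatment of a walk
between two barriers~\cite[Section~XIV.8]{Feller1}. From there we take
the difference equation with a strip of boundary values, the uniqueness
argument by a maximum, and the comparison with linear and exponential
sequences. The inductive exponential bound on the backlog is an idea of
Kingman~\cite{Kingman}. Santana and Rinc\'on~\cite{SR} also treat ruin
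probabilities as a recurrence sequence, in the case called $H=1$ below,
and find its coefficients from a linear system.

Other authors have worked at removing Rouch\'e's theorem from queueing
analysis. Neuts~\cite{Neuts} does so by matrix methods. Cohen and
Down~\cite{CD} replace it by the unique solvability of a functional
equation, once ergodicity is known. Gail et al.~\cite{GHT} relate
numbers of roots to spaces of solutions, and Akar and
Sohraby~\cite{AS} compute steady states from invariant subspaces. Our
bound on the number of stable eigenvalues is an elementary instance of
this line of thought. The point here is that the lemma which gives this
bound also decides ergodicity, and that the bound alone yields the
product.

\section{Problem Description}
\label{sec:problem}
\subsection{Task Model}
A task releases one job every $T=NT^s$ time units, where $N$ is an
integer. A reservation grants it a budget $Q^s$ in each server period
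$T^s$. The computation times $c_k$ are i.i.d. integers, with smallest
and largest possible values $c_{\min}$ and $c_{\max}$. The supply per
period $NQ^s$ is an integer with $c_{\min}<NQ^s<c_{\max}$. In the model
of~\cite{PFAV}, the work pending at the release of a job evolves as
\[
v_{k+1}=\max\{0,\,v_k-NQ^s\}+c_{k+1}.
\]
We call $X_k=\max\{0,\,v_k-NQ^s\}$ the \emph{backlog}. If $X_k=0$, job
$k$ is guaranteed to finish within its period.

\subsection{Problem Statement}
\begin{problem}
  Show that $\pr{j}=\lim_{k\to\infty}\Prob{X_k=j}$ exists for every
  $j\ge0$, and compute it.
\end{problem}
The value of practical interest is $\pr{0}$, which is the guarantee
that the model offers for a deadline equal to the period.

\section{Stochastic Model}
\label{sec:model}
This section recalls one fact of linear algebra and fixes the notation.

\subsection{Background on stable subspaces}
Let $W$ be an $n\times n$ matrix. An eigenvalue $\beta$ is
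\emph{stable} if $|\beta|<1$. Let $\mathcal{B}_s$ list the stable
eigenvalues with their algebraic multiplicities, let $s$ be the length
of this list, and put
\[
q(\lambda)=\prod_{\beta\in\mathcal{B}_s}(\lambda-\beta)
=\sum_{i=0}^{s}q_i\lambda^{s-i},\qquad q_0=1 .
\]
The \emph{stable subspace} $V=\{z\in\mathbf{C}^n: W^tz\to0\}$ satisfies
\begin{equation}
  \label{eq:CH}
  \dim V=s,\qquad q(W)z=0\ \text{ for all } z\in V .
\end{equation}
This is the Cayley--Hamilton theorem on $V$, and it can be read off the
Jordan form. A block with $|\beta|<1$ has powers tending to zero and is
annihilated by $q$. A block with $|\beta|\ge1$ multiplies the last
nonzero coordinate of a vector by $\beta$, so it drives no nonzero
vector to zero.

\subsection{The backlog as a Markov chain}
Put $H=NQ^s-c_{\min}$, $n=c_{\max}-c_{\min}$ and
$\xi_k=c_{k+1}-c_{\min}$. Then
\begin{equation}
  \label{eq:chain}
  X_{k+1}=\max\{0,\,X_k+\xi_k-H\},
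\end{equation}
where the $\xi_k$ are i.i.d. on $\{0,\dots,n\}$ and independent of
$X_0$. Write $a_j=\Prob{\xi_k=j}$ and $b_j=\Prob{\xi_k\le j}$ for every
integer $j$. The transition matrix $P$ has entries
\[
p_{i,0}=b_{H-i},\qquad p_{i,l}=a_{H+l-i}\quad(l\ge1),
\]
and is the matrix of~\cite[Fig.~2]{PFAV}. We denote the largest upward
step and the mean spare supply by
\[
m=n-H,\qquad d=\sum_{j=0}^n(H-j)a_j .
\]

\subsection{A recursion for the distribution function}
From now on, a \emph{sequence} is a function $u$ on the integers
$x\ge-m$, and the $m$ points $-m,\dots,-1$ form the \emph{boundary}.
Define the average
\[
(Au)(x)=\sum_{j=0}^n a_j\,u(x+H-j),\qquad x\ge0 .
\]
Any relation that involves $A$ is meant for all $x\ge0$.

Let $F_k(x)=\Prob{X_k\le x}$. For $x\ge0$, the event $X_{k+1}\le x$ is
the same as $X_k\le x+H-\xi_k$. Hence
\begin{equation}
  \label{eq:F}
  F_{k+1}=AF_k,\qquad F_k=0\ \text{ on the boundary}.
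\end{equation}

Set $\alpha_j=a_j/a_0$ and $w=(1-a_H)/a_0$. Let $W$ be the $n\times n$
companion matrix with ones on the superdiagonal and last row
\[
[\,-\alpha_n,\ \dots,\ -\alpha_{H+1},\ w,\ -\alpha_{H-1},\ \dots,\
-\alpha_1\,].
\]
Solving $u(x)=(Au)(x)$ for $u(x+H)$ shows that
\begin{equation}
  \label{eq:window}
  u=Au\iff \mathbf{u}_{x+1}=W\mathbf{u}_x\ \text{ for all }x\ge0,
\end{equation}
where $\mathbf{u}_x=[u(x-m),\dots,u(x+H-1)]^T$.

\section{An analytical solution}
\label{sec:analytical}
We first state the theorem, then prove it, and finally deduce the
closed form bound.

\subsection{The limiting distribution}
\begin{theorem}
  \label{th:main}
  Consider the chain~\eqref{eq:chain} with $0<H<n$, $a_0>0$, $a_n>0$
  and any initial distribution on the nonnegative integers. All the
  limits $\pr{j}$ exist, and the following hold.

  I) If $d\le0$, then $\pr{j}=0$ for all $j$.

  II) If $d>0$, then the $\pr{j}$ sum to one, $W$ has $s=m$ stable
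  eigenvalues counted with multiplicity, and
  \begin{equation}
    \label{eq:product}
    \pr{0}=\prod_{\beta\in\mathcal{B}_s}(1-\beta).
  \end{equation}
  In this case $\pr{j}=h_j\pr{0}$ for all $j$, where
  \begin{equation}
    \label{eq:h}
    h_0=1,\qquad h_j=-\sum_{i=1}^{\min(j,s)}q_i\,h_{j-i}\quad(j\ge1),
  \end{equation}
  and, for $l\ge1$,
  \begin{equation}
    \label{eq:balance}
    \begin{aligned}
      \pr{H}&=\sum_{j=H+1}^n\alpha_j\pr{0}
      -\sum_{j=1}^{H-1}\frac{b_j}{a_0}\,\pr{H-j},\\
      \pr{H+l}&=w\,\pr{l}
      -\sum_{\substack{j=1\\ j\ne H}}^{\min(n,H+l)}\alpha_j\pr{H+l-j}.
    \end{aligned}
  \end{equation}
\end{theorem}

Two remarks connect this statement with~\cite[Theorem~2]{PFAV}.
\begin{remark}
  That paper writes $\gamma_{j,1}$ for $b_j/a_0$, and it separates the
  two cases by the sign of
  \[
  \sum_{j=0}^{H-1}\gamma_{j,1}-\sum_{j=H+1}^n(j-H)\alpha_j
  =\frac{d}{a_0}.
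  \]
  Its recursion~(5) is our~\eqref{eq:balance}. The last entry of $W$ is
  printed there as $-\alpha_0$. We have corrected this misprint in
  accordance with its Equations~(5) and~(10).
\end{remark}
\begin{remark}
  The hypothesis in~\cite{PFAV} that $W$ has distinct eigenvalues is
  dropped. Equation~\eqref{eq:h} makes explicit the linear dependence
  of $\pr{1},\dots,\pr{H-1}$ on $\pr{0}$ asserted there.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}
The proof consists of three applications of the following maximum
principle.

\begin{lemma}
  \label{lem:max}
  Let $u$ be a real sequence with $u\le Au$, $u\le0$ on the boundary
  and $\limsup_{x\to\infty}u(x)\le0$. Then $u\le0$.
\end{lemma}
\begin{IEEEproof}
  Otherwise $u$ has a positive maximum, attained at finitely many
  points. Let $x\ge0$ be the last of them. No value averaged in
  $(Au)(x)$ exceeds $u(x)$, and $u(x+H)$, which has weight $a_0>0$, is
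  strictly smaller. Thus $(Au)(x)<u(x)$, a contradiction.
\end{IEEEproof}

Let $\up=\limsup_kF_k$ and $\lo=\liminf_kF_k$, pointwise. Both vanish
on the boundary. Since $A$ is a finite sum with nonnegative weights,
\eqref{eq:F} gives
\begin{equation}
  \label{eq:sub}
  \up\le A\up,\qquad \lo\ge A\lo .
\end{equation}

\paragraph{The case $d\le0$}
For $\varepsilon>0$, let $u(x)=\up(x)-\varepsilon(x+m)$.
By~\eqref{eq:sub}, $Au\ge u-\varepsilon d\ge u$. Moreover, $u\le0$ on
the boundary and $u(x)\to-\infty$. Lemma~\ref{lem:max} gives
$\up(x)\le\varepsilon(x+m)$. Letting $\varepsilon\to0$ we get $\up=0$,
which proves case~I.

\paragraph{The case $d>0$, convergence}
The function $\theta(\rho)=\sum_ja_j\rho^{H-j}$ has $\theta(1)=1$ and
$\theta'(1)=d>0$. Fix $\rho\in(0,1)$ with $\theta(\rho)\le1$. Given
$\varepsilon>0$, choose $i\ge0$ with $F_0(i)\ge1-\varepsilon$, and let
\[
g(x)=1-\varepsilon-\rho^{\,x-i}.
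\]
This sequence is negative for $x\le i$, in particular on the boundary,
and it satisfies $g\le F_0$ and $g\le Ag$. By~\eqref{eq:F} and
induction, $g\le F_k$ for all $k$. As $\varepsilon$ is arbitrary,
$\lo(x)$ and $\up(x)$ tend to $1$ as $x\to\infty$.

By~\eqref{eq:sub}, Lemma~\ref{lem:max} now applies to $\up-\lo$, which
is therefore zero. So $F_k$ converges to a sequence $F$ with $F=AF$ and
$F(x)\to1$. The limits $\pr{j}=F(j)-F(j-1)$ exist and sum to one.

\paragraph{The case $d>0$, the product}
By~\eqref{eq:window}, the map $u\mapsto\mathbf{u}_0$ identifies the
complex solutions of $u=Au$ that tend to zero with the stable subspace
$V$. If such a solution vanishes on the boundary, it is zero, by
Lemma~\ref{lem:max} applied to $|u|\le A|u|$. The boundary has $m$
points, so $s=\dim V\le m$.

The tail $u=1-F$ is one of these solutions, and so
$W^tq(W)\mathbf{u}_0=0$ for all $t\ge0$ by~\eqref{eq:CH}. The first
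entry of this vector is $\sum_iq_i\,u(x-i)$, with $x=t+s-m$. Hence
\begin{equation}
  \label{eq:key}
  \sum_{i=0}^{s}q_i\,F(x-i)=q(1)\qquad\text{for all }x\ge s-m .
\end{equation}
Since $s\le m$, we may take $x=0$. As $F$ vanishes on the boundary,
what remains is $F(0)=q(1)$, which is~\eqref{eq:product}.

The other assertions follow at once. If $s<m$, then $x=-1$
in~\eqref{eq:key} gives $q(1)=0$, which is impossible because $1$ is
not stable; so $s=m$. Subtracting~\eqref{eq:key} at $x=j-1$
from~\eqref{eq:key} at $x=j\ge1$ gives~\eqref{eq:h}. Finally, each
column of $P$ has finitely many nonzero entries, so the limit satisfies
$\tilde\pi=\tilde\pi P$. Columns $0$ and $l$ of this equation, solved
for $\pr{H}$ and $\pr{H+l}$, are~\eqref{eq:balance}. \hfill$\blacksquare$

\subsection{Computation of the bound}
The closed form bound of~\cite[Lemma~5 and Theorem~6]{PFAV} follows
too, again with no condition on the eigenvalues. The idea of shortening
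all the downward steps to one unit comes from that paper.

\begin{corollary}
  \label{cor:bound}
  Under the assumptions of Theorem~\ref{th:main},
  \[
  \pr{0}\ge\max\Big\{0,\ 1-\sum_{j=H+1}^n(j-H)\frac{a_j}{b_{H-1}}\Big\},
  \]
  with equality if $H=1$.
\end{corollary}
\begin{IEEEproof}
  Let $H=1$, so that the right hand side is $\max\{0,d/a_0\}$. For
  $d\le0$ the claim is case~I. Suppose $d>0$. The characteristic
  polynomial of $W$ is $\chi(\lambda)=\lambda^m(\theta(\lambda)-1)/a_0$.
  It has $n-1$ stable roots and the root $1$. Thus
  $\chi(\lambda)=(\lambda-1)q(\lambda)$, and
  $\pr{0}=q(1)=\chi'(1)=d/a_0$.

  For general $H$, start a second chain at $X'_0=X_0$, with increments
  $\max\{\xi_k-H,-1\}$ in place of $\xi_k-H$. By induction
  $X'_k\ge X_k$, so $\Prob{X_k=0}\ge\Prob{X'_k=0}$. The new chain has
  the form~\eqref{eq:chain} with $H'=1$, $a'_0=b_{H-1}$ and
  $a'_j=a_{H+j-1}$ for $j\ge1$. The first part applies to it and gives
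  the bound.
\end{IEEEproof}

\section{Examples and Discussion}
\label{sec:examples}
\subsection{Synthetic Distributions}
The two examples below lie outside the reach of the proof
in~\cite{PFAV}, and both can be checked by hand.

\begin{example}
  Let $H=1$, $n=4$ and $(a_0,\dots,a_4)=(72,16,2,9,1)/100$. Then
  \[
  72\,\chi(\lambda)=(\lambda-1)(2\lambda-1)(6\lambda+1)^2,
  \]
  so $-1/6$ is a double eigenvalue. Equation~\eqref{eq:product} gives
  $\pr{0}=\frac12\left(\frac76\right)^2=\frac{49}{72}$, which agrees
  with $d/a_0$.
\end{example}

\begin{example}
  Let $H=2$, $n=4$, $a_0=4/5$ and $a_4=1/5$. The eigenvalues $\pm1$ and
  $\pm1/2$ are distinct, so the statement in~\cite{PFAV} includes this
  case. Its proof uses irreducibility, which fails here because no odd
  state can be reached from $0$. Theorem~\ref{th:main} gives
  $\pr{2j}=\frac34\,4^{-j}$ and $\pr{2j+1}=0$, the law of a birth--death
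  chain on the even states.
\end{example}

\subsection{Discussion}
A full proof of Theorem~\ref{th:main} has three duties. It must decide
when a steady state is reached, including the critical case $d=0$. It
must connect that state with the stable roots, and it must evaluate
$\pr{0}$. Table~\ref{tab:compare} shows how the different routes
discharge them.

\begin{table*}[t]
  \caption{Ingredients of a complete proof along each route}
  \label{tab:compare}
  \centering
  \begin{tabular}{p{2.7cm}p{4.6cm}p{4.3cm}p{4.3cm}}
    \hline
    Route & Dichotomy and convergence & Role of the roots & Value of $\pr{0}$\\
    \hline\hline
    Spectral~\cite{PFAV}
    & Markov chain limit theorem, QBDP drift criterion
    & Rouch\'e's theorem, spectral projectors
    & Elimination in a system of $H$ equations\\
    \hline
    Transforms~\cite{Crommelin,JvL}
    & Markov chain limit theorem, or Lindley's theorem
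    & Rouch\'e's theorem
    & Cancellation of zeros, normalisation\\
    \hline
    Ladder heights~\cite{Feller2}
    & Time reversal, law of large numbers, oscillation of centred walks
    & Wiener--Hopf factorisation, or optional stopping and a root count
    & Defect of the ladder height distribution\\
    \hline
    This paper
    & Lemma~\ref{lem:max}
    & Lemma~\ref{lem:max} and~\eqref{eq:CH}
    & $x=0$ in~\eqref{eq:key}\\
    \hline
  \end{tabular}
\end{table*}

The transform and ladder height derivations are brief once the results
in their rows are granted. The proof above is of similar length with
nothing granted beyond~\eqref{eq:CH}, and there are three reasons for
this. First, passing to distribution functions absorbs the irregular
first column of $P$ into known boundary values, so no unknown constants
appear. Second, the product needs only the inequality $s\le m$. This is
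a uniqueness statement, which a maximum principle can deliver, and the
exact count comes afterwards as a by--product. Third,
Lemma~\ref{lem:max} requires only an inequality, so it applies to upper
and lower limits before any steady state is known to exist. In
particular, $d=0$ needs no separate treatment.

\section{Conclusions and Future Work}
\label{sec:conclusions}
For bounded i.i.d. integer computation times, we have derived the
theorem of Palopoli et al. and their closed form bound from a maximum
principle and the Cayley--Hamilton theorem. Neither distinct
eigenvalues nor irreducibility is needed.

\noindent{\bf Future work.} Like the theorem itself, our argument
relies on bounded i.i.d. increments, whereas the Wiener--Hopf method
also handles unbounded ones. It is natural to ask whether a vector
version of Lemma~\ref{lem:max} gives an equally short analysis when the
computation times are modulated by a finite Markov chain.

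\begin{thebibliography}{99}

\bibitem{AB98} L.~Abeni and G.~Buttazzo, ``Integrating multimedia
  applications in hard real-time systems,'' in \emph{Proc. IEEE
  Real-Time Systems Symposium}, 1998.

\bibitem{PFAV} L.~Palopoli, D.~Fontanelli, L.~Abeni, and B.~Villalba
  Fr\'{i}as, ``An analytical solution for probabilistic guarantees of
  reservation based soft real-time systems,'' arXiv:1604.08004, 2016.

\bibitem{Lindley} D.~V. Lindley, ``The theory of queues with a single
  server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, pp.~277--289,
  1952.

\bibitem{Crommelin} C.~D. Crommelin, ``Delay probability formulae when
  the holding times are constant,'' \emph{Post Office Electrical
  Engineers Journal}, vol.~25, pp.~41--50, 1932.

\bibitem{Konheim} A.~G. Konheim, ``An elementary solution of the
  queuing system G/G/1,'' \emph{SIAM J. Comput.}, vol.~4, no.~4,
  pp.~540--545, 1975.

\bibitem{JvL} A.~J. E.~M. Janssen and J.~S.~H. van Leeuwaarden,
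  ``Spitzer's identity for discrete random walks,'' arXiv:1710.09670,
  2017.

\bibitem{Feller2} W.~Feller, \emph{An Introduction to Probability
  Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{GJ} W.~K. Grassmann and J.~L. Jain, ``Numerical solutions of
  the waiting time distribution and idle time distribution of the
  arithmetic GI/G/1 queue,'' \emph{Oper. Res.}, vol.~37, no.~1,
  pp.~141--150, 1989.

\bibitem{Katriel} G.~Katriel, ``Gambler's ruin probability -- a general
  formula,'' arXiv:1209.4203, 2012.

\bibitem{Grigutis} A.~Grigutis, ``On the exact survival probability by
  setting discrete random variables in E.~Sparre Andersen's model,''
  arXiv:2306.16897, 2023.

\bibitem{GLX} D.~Gilliland, S.~Levental, and Y.~Xiao, ``A note on
  absorption probabilities in one-dimensional random walk via
  complex-valued martingales,'' \emph{Statist. Probab. Lett.}, vol.~77,
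  no.~11, pp.~1098--1105, 2007.

\bibitem{Feller1} W.~Feller, \emph{An Introduction to Probability
  Theory and Its Applications}, vol.~I, 3rd~ed. Wiley, 1968.

\bibitem{Kingman} J.~F.~C. Kingman, ``Inequalities in the theory of
  queues,'' \emph{J. Roy. Statist. Soc. Ser.~B}, vol.~32, pp.~102--110,
  1970.

\bibitem{SR} D.~J. Santana and L.~Rinc\'on, ``Ruin probabilities as
  recurrence sequences in a discrete-time risk process,''
  arXiv:2302.05568, 2023.

\bibitem{Neuts} M.~F. Neuts, ``Queues solvable without Rouch\'e's
  theorem,'' \emph{Oper. Res.}, vol.~27, no.~4, pp.~767--781, 1979.

\bibitem{CD} J.~W. Cohen and D.~G. Down, ``On the role of Rouch\'e's
  theorem in queueing analysis,'' \emph{Queueing Systems}, vol.~23,
  pp.~281--291, 1996.

\bibitem{GHT} H.~R. Gail, S.~L. Hantler, and B.~A. Taylor, ``Spectral
  analysis of M/G/1 and G/M/1 type Markov chains,'' \emph{Adv. Appl.
  Probab.}, vol.~28, pp.~114--165, 1996.

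\bibitem{AS} N.~Akar and K.~Sohraby, ``An invariant subspace approach
  in M/G/1 and G/M/1 type Markov chains,'' \emph{Stochastic Models},
  vol.~13, no.~3, pp.~381--416, 1997.

\end{thebibliography}
\end{document}
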